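# How much does a second cut help? Round size and the sample complexity of learning to cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalife and Lodi stated sample complexity lower bounds of order $1/\epsilon$ for learning to select one cutting plane, against upper bounds of order $1/\epsilon^2$. They conjectured that the gap closed score is easier to learn than branch-and-cut tree size. We show how far their bound for Simplex tableau cuts can be improved, and find that the answer depends on the number of cuts added.

Suppose the learner adds one round of at most $k$ cuts and competes with the best ReLU network that adds its $r\le k$ top-ranked cuts. For gap closed, the worst-case sample complexity is of order $1/\epsilon^2$ when $k<2r$. It drops to order $1/\epsilon$, up to a logarithm, when $k\ge 2r$. For finite classes and $k\ge2r$, the optimal expected regret from $t$ samples is $\Theta(\log|\mathcal G|/(t\log(k/r)))$ in the worst case. For truncated tree size, the rate remains $1/\epsilon^2$ for every $k$ and every rule that branches on fractional variables.

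The lower bounds hold for suitable architectures with $W$ weights and $L$ layers, and scale with $WL\log(W/L)$. They apply to every learner whose output is a piecewise linear selection rule of arbitrary, but prescribed, size.

## 1 Introduction

An integer programming solver generates more cuts than it can afford to add, and several recent methods train a neural network to rank them [TAF20, HWL+22, PZK+22]. The number of instances needed for such training has been bounded from above in [BPSV21] for fixed Chvátal-Gomory (CG) multipliers and linear scoring rules, in [CKFB24] for neural networks, and in [CB25] for sequential policies.

Khalife and Lodi [KL25] began the study of lower bounds. They consider a network that picks one CG cut, which is then scored either by the gap it closes or by the size of the resulting branch-and-cut (B&C) tree. For both scores they state a lower bound of order $WL\log(W/L)/\epsilon$. For tableau cuts of a program with $m$ constraints, the known upper bound is of order $WL\log(Wm)/\epsilon^2$. They conjecture that gap closed admits a better upper bound. They also note that solvers add cuts in rounds, which their analysis leaves aside.

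These issues turn out to be linked. Let the benchmark be the best network that adds its $r$ top-ranked tableau cuts, and let the learner add up to $k\ge r$ cuts. The model of [KL25] is the case $k=r=1$. Two observations lead to our results.

1. **An extra cut never decreases the gap closed.** A learner that hesitates between two networks can therefore add the cuts of both.

   *Our contribution* is a sharp threshold at $k=2r$. With up to $2r-1$ cuts, the lower bound of [KL25] can be raised by the full factor $1/\epsilon$. With $2r$ cuts, a bound of their order still holds, and a greedy choice of two networks attains it up to logarithms. For finite classes, further cuts save exactly a factor of order $\log(k/r)$ in the worst case.

2. **An extra cut can enlarge the tree.** Shah, Dey and Molinaro [SDM24] proved that tightening the relaxation can do so under every rule that branches on fractional variables.

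   *Our contribution* is a pair of programs with the same tableau cuts for which no set of these cuts gives a small tree on both. From it we derive a lower bound of order $1/\epsilon^2$ for rounds of any size.

Thus, when two cuts compete with one, the sample complexities of the two scores differ by a factor $1/\epsilon$, up to logarithms. Table 1 collects the bounds.

**Table 1.** Sample complexity at constant confidence for tableau cuts, with $D=WL\log(W/L)$. Lower bounds are for a worst-case class and for the learners of Definition 2.2. The last row concerns expected regret. Starred bounds are proved here. The other two are those of [CKFB24], extended routinely to $r>1$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| tree size, any $k\ge r$ | $\Omega(D/\epsilon^2)$ ★ | $O(WL\log(Wm)/\epsilon^2)$ |
| gap closed, $r\le k<2r$ | $\Omega(D/\epsilon^2)$ ★ | $O(WL\log(Wm)/\epsilon^2)$ |
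| gap closed, $k\ge2r$ | $\Omega\big(\frac{D}{\epsilon\log(k/r)}\big)$ ★ | $O(WL\log(Wm/\epsilon)/\epsilon)$ ★ |
| gap closed, $k\ge 2r$, finite $\mathcal G$ | $\Omega\big(\frac{\log\lvert\mathcal G\rvert}{\epsilon\log(k/r)}\big)$ ★ | $O\big(\frac{\log\lvert\mathcal G\rvert}{\epsilon\log(k/r)}\big)$ ★ |

More broadly, it is known that a small advantage over the benchmark can produce fast rates. The closest result is due to Bhaskara et al. [BGI+23]: an online learner credited with the better of two experts has regret independent of the horizon. Our upper bound for finite classes extends their idea to more than two draws. Our greedy learner is modeled on Audibert's star algorithm [Aud07] and on its analogue for classification with abstention [BZ21]. On the integer programming side, Cheng and Basu [CB26] show that selecting cuts by LP bound improvement can yield exponentially larger trees. That result compares the values of the two scores, whereas we compare the amounts of data they require.

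Section 2 sets up the model, Section 3 states the results, and Section 4 lists open problems. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Branch and cut and rounds of cuts

An instance $I=(A,b,c)$ is an integer linear program (ILP)
$$\max\{c^{\mathsf T}x: Ax\le b,\ x\ge0,\ x\in\mathbb Z^n\},\qquad A\in\mathbb Z^{m\times n},\ b\in\mathbb Z^m,\ c\in\mathbb R^n .$$
Let $z^*(I)$ be its value, and let $z(I,S)$ be the value of its LP relaxation after a set $S$ of cuts is added. We consider instances with $-\infty<z^*(I)<z(I,\emptyset)<\infty$.

Add slack variables and fix an optimal basis. Each basic variable with a fractional value gives the CG cut $\lfloor \mathbf u^{\mathsf T}A\rfloor x\le\lfloor \mathbf u^{\mathsf T}b\rfloor$, where $\mathbf u$ is the fractional part of the corresponding row of the basis inverse. If the tableau row reads $x_i+\sum_l\bar a_lx_l=\bar b$, this cut is obtained by eliminating the slacks from
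$$\sum_l\{\bar a_l\}\,x_l\ge\{\bar b\},\tag{1}$$
where $\{\cdot\}$ denotes the fractional part. These at most $m$ cuts, ordered by basic variable, form the *pool* of $I$. Each of them cuts off the LP optimum.

A subset $S$ of the pool is added at the root, and LP-based branch and bound is then run without presolve or further cuts. A node is discarded if its LP is infeasible, has an integral optimum, or has value at most that of the incumbent. Otherwise the solver branches on a variable that is fractional in the LP optimum. The rules for choosing this variable and the next node are fixed and deterministic, but otherwise arbitrary.

Let $T(I,S)$ be the number of nodes created, and let $B$ be a limit on the tree size. The two scores, both in $[0,1]$ and both to be maximized, are
$$s_{\rm gap}(I,S)=\frac{z(I,\emptyset)-z(I,S)}{z(I,\emptyset)-z^*(I)},\qquad s_{\rm tree}(I,S)=1-\frac{\min\{T(I,S),B\}}{B}.$$
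A score $s$ is *monotone* if $S\subseteq S'$ implies $s(I,S)\le s(I,S')$. The gap closed score is monotone.

### 2.2 Learning theory

A *selection rule* $\pi$ maps each instance to a subset of its pool. It has *budget* $k$ if $|\pi(I)|\le k$ for all $I$.

As in [KL25], a concept class $\mathcal G$ consists of real functions $g(I,\alpha,\beta)$ of the stacked data $(A,b,c)$ and of a cut $\alpha^{\mathsf T}x\le\beta$. The rule $\pi_g$ selects the $r$ cuts with the largest values of $g$, breaking ties by pool order. It selects the whole pool if there are fewer than $r$ cuts. The *growth function* $\Pi(t)$ is the maximum, over instances $I_1,\dots,I_t$, of the number of tuples $(\pi_g(I_1),\dots,\pi_g(I_t))$ with $g\in\mathcal G$.

**Definition 2.1 (Regret and sample complexity).** The regret of a rule $\pi$ under a distribution $\mathcal D$ is
$$\operatorname{Reg}(\pi)=\sup_{g\in\mathcal G}\mathbb E_{I\sim\mathcal D}\,s(I,\pi_g(I))-\mathbb E_{I\sim\mathcal D}\,s(I,\pi(I)).$$
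A learner $\mathcal L$ with budget $k$ receives $t$ independent instances from $\mathcal D$ and returns a rule with budget $k$. It may be randomized, and it may evaluate any score on any instance.

We write $t_{\mathcal L}(\epsilon,\delta)$ for the least $t$ such that, for every $\mathcal D$, the regret is at most $\epsilon$ with probability at least $1-\delta$. We write $t_{\mathcal L}(\epsilon)$ for the least $t$ such that, for every $\mathcal D$, the expected regret is at most $\epsilon$. The usual measurability conventions apply.

The score is a known function of the instance, so the rule that tries every set of cuts needs no data. A lower bound must therefore restrict the learner's output. In [KL25] the output must belong to $\mathcal G$. For ReLU networks, the following restriction is much weaker.

**Definition 2.2 (Piecewise linear rules).** A rule $\pi$ is *$H$-linear* if, for every ordered pool, there are $H$ affine functions of $(A,b,c)$ whose signs in $\{-,0,+\}$ determine $\pi(I)$ on all instances with that pool. A learner is $H$-linear if all its outputs are.

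A ReLU architecture is a directed acyclic graph of ReLU units with one linear output unit, as in [BHLM19]. We let $W$ count its weights and biases, and $L$ its layers.

If $g_1,\dots,g_q$ are networks with at most $U$ units each, then $I\mapsto\pi_{g_1}(I)\cup\dots\cup\pi_{g_q}(I)$ is $H$-linear with $H=2qm^24^U$. Indeed, for a fixed cut, the input of each unit is one of at most $2^U$ affine functions, according to the activation pattern. The signs of these functions and of the differences between possible outputs determine the ranking. Our lower bounds hold for every $H$, so the learner may use networks much larger than those of the benchmark.

We use the following result.

**Theorem 2.3** ([BHLM19, Theorem 3])**.** There is a constant $C_0$ such that, whenever $W>C_0L>C_0^2$, some ReLU architecture with at most $W$ parameters and at most $L$ layers has VC dimension at least $WL\log(W/L)/C_0$.

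**Remark 2.4.** The bounds in [KL25] are derived from a fat-shattering bound for supervised learning, where an adversary chooses the labels. We do not use that reduction, because shattering alone is not sufficient when the score is determined by the instance. For example, with $r=1$ the class of all functions has infinite VC dimension, yet it contains a selector that is optimal on every instance. Our proofs also hide the good cuts from the learner's output.

## 3 Statement of results

Throughout, $1\le r\le k$, $q=\lfloor k/r\rfloor$ and $[d]=\{1,\dots,d\}$. The letter $C$ denotes a sufficiently large universal constant.

### 3.1 For the gap closed score

**Theorem 3.1.** Let $L\ge C$ and $W\ge CkL$. There are dimensions $n=O(W)$ and $m=O(k)$, and a ReLU architecture $\mathcal G$ with at most $W$ parameters and $L$ layers, with the following property. For every $H$, every $0<\epsilon\le1/64$ and every $\delta<1/6$, each $H$-linear learner with budget $k$ satisfies, for the gap closed score,
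$$\min\{t_{\mathcal L}(\epsilon,\delta),\,t_{\mathcal L}(\epsilon)\}\ \ge\
\begin{cases}\dfrac{WL\log(W/L)}{C\,\epsilon^2}&\text{if }k<2r,\\[3mm]
\dfrac{WL\log(W/L)}{C\,\epsilon\log q}&\text{if }k\ge2r.\end{cases}$$

The next result shows that the rate does change at $k=2r$. Write $f_g(I)=s(I,\pi_g(I))$. Given $I_1,\dots,I_t$, the *greedy pair learner* chooses
$$g_1\in\arg\max_{g\in\mathcal G}\sum_{i=1}^tf_g(I_i),\qquad g_2\in\arg\max_{g\in\mathcal G}\sum_{i=1}^t\max\{f_{g_1}(I_i),f_g(I_i)\},$$
and returns the rule $I\mapsto\pi_{g_1}(I)\cup\pi_{g_2}(I)$. It has budget $2r$.

**Theorem 3.2.** For every class $\mathcal G$, every monotone score with values in $[0,1]$ and every distribution, the greedy pair learner has, with probability at least $1-\delta$, regret at most
$$\frac{14}{t}\,\ln\frac{8(2t+1)\,\Pi(2t)^2}{\delta}.$$

**Corollary 3.3.** Let $\mathcal G$ be any ReLU architecture with $W\ge2$ parameters and $L$ layers. For the gap closed score, the greedy pair learner satisfies
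$$t_{\mathcal L}(\epsilon,\delta)=O\!\left(\frac{WL\log(Wm/\epsilon)+\log(1/\delta)}{\epsilon}\right).$$
For either score, returning $\pi_{g_1}$ alone gives $t_{\mathcal L}(\epsilon,\delta)=O\big((WL\log(Wm)+\log(1/\delta))/\epsilon^2\big)$.

For finite classes, the trade-off between cuts and samples can be determined up to a constant factor.

**Proposition 3.4.** Let $k\ge2r$, and consider the gap closed score.

(a) For every finite class $\mathcal G$, there is a learner that returns a union of $q$ rules $\pi_g$ and has expected regret at most $\log_q|\mathcal G|/t$.

(b) There are arbitrarily large finite classes $\mathcal G$ of ReLU networks for which, for all $H$ and all $\epsilon\le1/64$, every $H$-linear learner with budget $k$ has $t_{\mathcal L}(\epsilon)\ge\log_q|\mathcal G|/(128\epsilon)$.

We add four comments.

- Both learners in Corollary 3.3 are $H$-linear with $H=m^24^{W+1}$, so Theorem 3.1 applies to them. The bounds agree up to a constant factor when $L\le\sqrt W$, the ratio $k/r$ is bounded, and $1/\epsilon$ is at most polynomial in $W$.
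- The reason offered in [KL25] for expecting gap closed to be easier is that only cuts separating the LP optimum matter. Every cut in our pool separates it, and the rate for $k=r$ is still $1/\epsilon^2$. For tableau cuts, the improvement comes from monotonicity and needs a round twice as large.
- For $r=1$, the greedy pair learner uses only the scores of single cuts. These are the data already collected in the experiments of [KL25].
- The hard instances have large coefficients. The entries of $A$ are polynomial in $H$, $k$ and $1/\epsilon$. Against the learners above, they have $O(W+\log(1/\epsilon))$ bits.

### 3.2 For the tree size score

We first give the example that prevents a learner from hedging between two good cuts.

**Proposition 3.5.** For all integers $r\ge1$ and $h\ge2$, there are two ILPs $I^1,I^2$ with $O(r+h)$ variables and constraints that differ only in their objectives and have the same pool $\mathrm{CG}_1,\dots,\mathrm{CG}_{2r}$. For every solver as in Section 2.1, every subset $S$ of the pool and $j\in\{1,2\}$,
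$$T(I^j,S)=2h+5\quad\text{if }\mathrm{CG}_j\in S\text{ and }\mathrm{CG}_{3-j}\notin S,\qquad T(I^j,S)\ge4h+3\quad\text{otherwise.}$$

The construction borrows a device from [SDM24]: vertices with a single fractional coordinate leave the branching rule no choice. Here the relaxation is in addition a simplex, chosen so that every tableau cut deletes a prescribed set of vertices and creates no new ones.

**Theorem 3.6.** Let $B\ge20$, $L\ge C$ and $W\ge CrL$. There are dimensions $n=O(W+B)$ and $m=O(r+B)$, and a ReLU architecture $\mathcal G$ with at most $W$ parameters and $L$ layers, with the following property. For every solver as in Section 2.1, every $H$, every $0<\epsilon\le1/64$ and every $\delta<1/6$, each $H$-linear learner, **whatever its budget**, satisfies for the tree size score
$$\min\{t_{\mathcal L}(\epsilon,\delta),\,t_{\mathcal L}(\epsilon)\}\ \ge\ \frac{WL\log(W/L)}{C\,\epsilon^2}.$$

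This matches Corollary 3.3 up to a constant factor when $L\le\sqrt W$ and $B$ is at most polynomial in $W$. It covers strong branching, and even the best possible choice among fractional variables.

The restriction to fractional variables is necessary. If branching on any variable is allowed, the size of the smallest tree cannot increase when cuts are added [SDM24]. The resulting score is monotone, and Theorem 3.2 gives it the fast rate.

## 4 Discussion and open problems

For tableau cuts and ReLU networks, the order $1/\epsilon$ in the lower bound of [KL25] improves to $1/\epsilon^2$ unless the score is gap closed and the learner's round is at least twice the benchmark's. In that case it is optimal up to a logarithm. This gives a statistical reason to train on gap closed, in addition to its lower evaluation cost. Proposition 3.5 shows the risk: taking the union of two selections can cancel the benefit of either one on the tree.

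Three questions remain open.

1. For networks with real weights and large $k/r$, our bounds differ by a factor $\log(k/r)$. Can the saving in Proposition 3.4 be achieved there?
2. The proof of Theorem 3.2 works for any family of cuts, but our lower bounds use the tableau. Does the threshold $2r$ persist over the pool of all CG cuts?
3. Our hiding argument uses large coefficients and piecewise linear rules. Do the lower bounds hold for programs with small coefficients, or for graph neural networks that multiply input entries?

## References

[Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[BBL05] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[BGI+23] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023. arXiv:2211.02703.

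[BHLM19] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20(63):1–17, 2019.

[BPSV21] M.-F. Balcan, S. Prasad, T. Sandholm, and E. Vitercik. Sample complexity of tree search configuration: Cutting planes and beyond. *NeurIPS*, 2021.

[BZ21] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021. arXiv:1910.12756.

[CB25] H. Cheng and A. Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636, 2025.

[CB26] H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.

[CKFB24] H. Cheng, S. Khalife, B. Fiedorowicz, and A. Basu. Data-driven algorithm design using neural networks with applications to branch-and-cut. arXiv:2402.02328, 2024.

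[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[GJ95] P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[HWL+22] Z. Huang, K. Wang, F. Liu, H.-L. Zhen, W. Zhang, M. Yuan, J. Hao, Y. Yu, and J. Wang. Learning to select cuts for efficient mixed-integer programming. *Pattern Recognition*, 123:108353, 2022.

[KL25] S. Khalife and A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252, 2025.

[LLS01] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 62:516–527, 2001.

[PZK+22] M. B. Paulus, G. Zarpellon, A. Krause, L. Charlin, and C. Maddison. Learning to cut by looking ahead: Cutting plane selection via imitation learning. *ICML*, 2022.

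[SDM24] P. Shah, S. S. Dey, and M. Molinaro. Non-monotonicity of branching rules with respect to linear relaxations. arXiv:2402.05213, 2024.

[TAF20] Y. Tang, S. Agrawal, and Y. Faenza. Reinforcement learning for integer programming: Learning to cut. *ICML*, 2020.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs of main results

### A.1 The lower bounds

All the lower bounds follow from one lemma. It reduces cut selection to guessing a *label* $j\in[K]$ from a *tag* $i\in[d]$, with $q'$ guesses allowed. We use it in two settings:

- **Gap closed:** $K\ge2$ is a power of two, $\theta=1$ and $q'=q$.
- **Tree size:** $B\ge20$, $K=2$, $\theta=1-(2\lfloor B/4\rfloor+5)/B$ and $q'=1$.

In both settings, $1/4\le\theta\le1$.

**Lemma A.1 (Reduction to label guessing).** There is a universal constant $C_1$ such that the following holds in either setting whenever $L\ge C_1$ and $W\ge C_1KrL$. There are an integer
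$$d\ge\max\left\{2,\ \frac{WL\log(W/L)}{C_1\log K}\right\},$$
a ReLU architecture with at most $W$ parameters and $L$ layers, and networks $g_\sigma$, $\sigma\in[K]^d$, of that architecture. For every $H$ and $\epsilon>0$, there are distributions $\mathcal D_{ij}$ on instances, for $i\in[d]$ and $j\in[K]$, such that:

(i) For every $\sigma$, we have $\mathbb E_{\mathcal D_{ij}}s(I,\pi_{g_\sigma}(I))\ge\theta\,\mathbf 1[j=\sigma_i]-\epsilon/3$.

(ii) Every $H$-linear rule $\pi$ with budget $k$ determines numbers $\mu_{ij}\in[0,1]$ with $\sum_j\mu_{ij}\le q'$ and $\mathbb E_{\mathcal D_{ij}}s(I,\pi(I))\le\theta\mu_{ij}+2\epsilon/3$.

The dimensions do not depend on $H$ or $\epsilon$. They are $n=O(W)$, $m=O(Kr)$ for gap closed, and $n=O(W+B)$, $m=O(r+B)$ for tree size.

The lemma is proved in Section A.3. Given the lemma, we use two standard arguments: Assouad's method [Tsy09] and the rare-point construction of [EHKV89].

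*Proof of Theorems 3.1 and 3.6.* For a distribution $Q$ on $[d]\times[K]$, let $\mathcal D_Q=\sum_{i,j}Q(i,j)\mathcal D_{ij}$. By Lemma A.1, under $\mathcal D_Q$ and for every $\sigma$, the learner's output $\pi$ satisfies
$$\operatorname{Reg}(\pi)\ge\theta\Big(\sum_iQ(i,\sigma_i)-\sum_{i,j}Q(i,j)\mu_{ij}\Big)-\epsilon.\tag{2}$$

We draw $\sigma$ uniformly from $[K]^d$ and use a distribution $Q_\sigma$. In each of the two cases below we define a random variable $\bar\mu\in[0,1]$ such that, for $t$ below a threshold,
$$\operatorname{Reg}(\pi)\ge8\epsilon(1-\bar\mu)-\epsilon\qquad\text{and}\qquad\mathbb E\,\bar\mu\le5/8.\tag{3}$$
This suffices. By (3), the expected regret is at least $2\epsilon$. By Markov's inequality, $\bar\mu<3/4$ with probability at least $1/6$, and then the regret exceeds $\epsilon$. Each conclusion holds on average over $\sigma$, and hence for some $\sigma$.

*Case 1: tree size, or gap closed with $k<2r$.* Take $K=2$. Here $q'=1$. Let $\gamma=16\epsilon\le1/4$, and define
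$$Q_\sigma(i,\sigma_i)=\frac{1/2+\gamma}{d},\qquad Q_\sigma(i,3-\sigma_i)=\frac{1/2-\gamma}{d},\qquad\bar\mu=\frac1d\sum_i\mu_{i\sigma_i}.$$
Since $\mu_{i1}+\mu_{i2}\le1$, the term in parentheses in (2) is at least $2\gamma(1-\bar\mu)$. Together with $\theta\ge1/4$, this gives the first part of (3).

Let $\sigma$ and $\sigma'$ differ only at $i$. Then
$$\mathrm{KL}(Q_\sigma\|Q_{\sigma'})=\frac{2\gamma}{d}\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16\gamma^2}{d}.$$
By data processing and Pinsker's inequality, the two laws of the learner's output are at total variation distance at most $\sqrt{8t\gamma^2/d}$. This is at most $1/4$ when $t\le d/(2^{15}\epsilon^2)$. In that case
$$\mathbb E_\sigma\mu_{i\sigma_i}+\mathbb E_{\sigma'}\mu_{i\sigma'_i}\le\mathbb E_\sigma\mu_{i\sigma_i}+1-\mathbb E_{\sigma'}\mu_{i\sigma_i}\le5/4 .$$
Averaging over $\sigma$ and $i$ gives $\mathbb E\bar\mu\le5/8$.

*Case 2: gap closed with $k\ge2r$.* Let $K$ be the power of two in $[4q,8q)$. Then $Kr\le8k$ and $\log K\le4\log q$. Define
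$$Q_\sigma(i,\sigma_i)=\frac{8\epsilon}{d-1}\ \ (i<d),\qquad Q_\sigma(d,\sigma_d)=1-8\epsilon,\qquad\bar\mu=\frac1{d-1}\sum_{i<d}\mu_{i\sigma_i}.$$
The first part of (3) follows from (2), because $\theta=1$ and $\mu_{d\sigma_d}\le1$.

Let $t\le(d-1)/(16\epsilon)$. Each tag $i<d$ is absent from the sample with probability at least $1/2$. Conditional on its absence, $\sigma_i$ is uniform and independent of the output, so $\mu_{i\sigma_i}$ has mean at most $q/K\le1/4$. Hence $\mathbb E\bar\mu\le\frac12+\frac12\cdot\frac14=\frac58$.

Substituting the bound on $d$ into the two thresholds proves both theorems. ∎

*Proof of Proposition 3.4(b).* Case 2 uses only the class $\mathcal G=\{g_\sigma:\sigma\in[K]^d\}$, which has $K^d$ members. Thus $\log_q|\mathcal G|\le4d$, and
$$t_{\mathcal L}(\epsilon)\ge\frac{d-1}{16\epsilon}\ge\frac{d}{32\epsilon}\ge\frac{\log_q|\mathcal G|}{128\epsilon}.$$
Increasing $W$ makes $d$ arbitrarily large. ∎

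### A.2 Two families of programs

We call integer data $(A,b,c^1,\dots,c^K)$ a *template* if the following two conditions hold.

- The $K$ programs $I^j=(A,b,c^j)$ have the same unique LP optimum, which is half-integral and nondegenerate. They therefore have the same unique optimal basis and the same pool.
- The pool consists of $Kr$ cuts that are linearly independent as vectors $(\alpha,\beta)$. It is divided into groups $J_1,\dots,J_K$ of size $r$.

**Lemma A.2.** For all $K$, $r$ and $\eta>0$, there is a template with $O(Kr)$ variables and constraints, in which $A$ and $b$ do not depend on $\eta$, such that
$$\big|s_{\rm gap}(I^j,S)-\mathbf 1[J_j\subseteq S]\big|\le\eta$$
for every $j$ and every subset $S$ of the pool.

*Proof.* Use variables $x_{jl}$ and $y_j$, for $j\in[K]$ and $l\in[r]$, with the constraints
$$2x_{jl}\le1,\qquad y_j\le1,\qquad y_j-4\sum_{l}x_{jl}\le0 .$$
The objective $c^j$ is the sum of all the variables plus $\omega y_j$, where $\omega=\lceil2Kr/\eta\rceil$.

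The unique LP optimum has $x\equiv\frac12$ and $y\equiv1$. The slacks of the last $K$ constraints equal $2r-1>0$. The number of positive variables and slacks is thus $Kr+2K$, which is the number of rows, so the optimum is nondegenerate. The only fractional basic variables are the $x_{jl}$, and their cuts are $x_{jl}\le0$. Let $J_j$ consist of the $r$ cuts with first index $j$.

The only integer feasible point is $0$, so $z^*=0$. After $S$ is added, each uncut $x_{jl}$ remains at $\frac12$. The variable $y_j$ drops to $0$ if $J_j\subseteq S$, and remains at $1$ otherwise. Therefore
$$z(I^j,S)=\omega\,\mathbf 1[J_j\not\subseteq S]+e(S),\qquad0\le e(S)\le e(\emptyset)\le2Kr .$$
It follows that $z(I^j,S)/z(I^j,\emptyset)$ is within $e(\emptyset)/\omega\le\eta$ of $\mathbf 1[J_j\not\subseteq S]$. ∎

*Proof of Proposition 3.5.* We also show that the two programs form a template, and that the LP optimum at every feasible node is half-integral.

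*The polytope.* Let $\nu=2r+1+h$. For $x\in\mathbb R^\nu$, write $u=x_{2r+1}$ and $y=(x_{2r+2},\dots,x_\nu)\in\mathbb R^h$. Let $[x_1,x_2,u,y]$ denote the point with these coordinates and with $x_3=\dots=x_{2r}=0$. Define
$$V'=\Big\{[x_1,x_2,u,y]:\ x_1,x_2,u\in\{0,\tfrac12,1\},\ \ y\in\{0\}\cup\{\tfrac12e_i,\,e_i:i\in[h]\}\Big\}.$$
Let $o\in\mathbb R^\nu$ have its first $2r$ coordinates equal to $\frac12$ and the others equal to $1$. Let $o^l=o-\frac12e_l$ for $l\in[\nu]$. Since $h\ge2$, these points are not in $V'$. Put
$$V=V'\cup\{o,o^1,\dots,o^\nu\}\subseteq\{0,\tfrac12,1\}^\nu .$$

The variables of the ILP are $x$ and $(\tau_p)_{p\in V'}$. Define the following affine functions of these variables, all with integer coefficients:
$$\tau_{o^l}=2o_l-2x_l+\sum_{p\in V'}2(p_l-o_l)\tau_p\quad(l\in[\nu]),\qquad\tau_o=1-\sum_{p\in V\setminus\{o\}}\tau_p .$$
The $\nu+1$ constraints are $\tau_{o^l}\ge0$ and $\tau_o\ge0$, so these functions are the slacks. The definitions are equivalent to
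$$\sum_{p\in V}\tau_p=1,\qquad x=\sum_{p\in V}\tau_p\,p .$$
The relaxation is therefore a simplex with barycentric coordinates $\tau$, and $x\ge0$ is implied. We identify its vertices with $V$. Every $\tau_p$ is integral at every vertex, and the integer feasible points are exactly the integral points of $V$.

*The objectives.* Any strict ranking of $V$ is induced by an integer objective, namely $\sum_p\operatorname{rank}(p)\tau_p$ with its constant term dropped. For $I^1$, rank the vertices from best to worst as follows, in any order within each item:

1. $o$;
2. $P_1=[\frac12,0,0,0]$;
3. $P_2=[0,\frac12,0,0]$;
4. $P_3=[0,1,\frac12,0]$;
5. the *chain points* $[x_1,0,u,\frac12e_i]$, for $x_1,u\in\{0,1\}$ and $i\in[h]$;
6. the integral points;
7. all remaining points.

Call the vertices in items 1–5 *active*. For $I^2$, exchange the roles of $x_1$ and $x_2$. The set $V$ is invariant under this exchange.

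*The cuts.* In both programs the unique LP optimum is $o$. The positive variables and slacks there are $x_1,\dots,x_\nu$ and $\tau_o$, so it is nondegenerate. The fractional ones are $x_1,\dots,x_{2r}$, with tableau rows
$$x_l+\sum_{p\ne o}(\tfrac12-p_l)\tau_p=\tfrac12 .$$
By (1), the cut from row $l$ is $\sum_{p:\,p_l\in\{0,1\}}\tau_p\ge1$. Equivalently,
$$\mathrm{CG}_l:\qquad\sum_{p:\,p_l=1/2}\tau_p\le0 .$$
Thus $\mathrm{CG}_l$ deletes exactly the vertices with $p_l=\frac12$.

The left-hand side of $\mathrm{CG}_l$ equals $1$ at $o$, and equals $\mathbf 1[l\ne l']$ at $o^{l'}$ for $l'\le2r$. Hence the $2r$ cuts are linearly independent. Let $J_1$ and $J_2$ consist of the cuts with odd and even index, respectively. This makes the two programs a template.

*The nodes.* Branching on a coordinate $x_l$ with value $\frac12$ keeps the vertices with $p_l=0$ in one child and those with $p_l=1$ in the other. By induction, every node is a face of the simplex. If it is nonempty, its LP optimum is its best vertex, which is half-integral.

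A node that contains an active vertex has a fractional optimum of value greater than $z^*$, so it must be branched. A node that contains an integral vertex and no active vertex is a leaf. Neither fact depends on the order in which nodes are processed.

By symmetry it suffices to treat $I^1$. Among the active and integral vertices, every cut deletes $o$, the cut $\mathrm{CG}_1$ also deletes $P_1$, and $\mathrm{CG}_2$ also deletes $P_2$. No others are deleted.

*The small tree.* Suppose $\mathrm{CG}_1\in S$ and $\mathrm{CG}_2\notin S$. The root optimum is $P_2$, which forces a branching on $x_2$.

In the child $x_2=1$, the only active vertex is $P_3$. This forces a branching on $u$. The two resulting nodes contain $[0,1,0,0]$ and $[0,1,1,0]$ and no active vertex, so this subtree has 3 nodes.

In the child $x_2=0$, the active vertices are the chain points. The best of them forces a branching on some $y_i$. The node $y_i=1$ contains $[0,0,0,e_i]$ and no active vertex, so it is a leaf. The node $y_i=0$ loses exactly the chain points with index $i$. After $h$ such branchings no active vertex remains, and the last node contains $[0,0,0,0]$. This subtree has $2h+1$ nodes.

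The total is $1+3+(2h+1)=2h+5$.

*The large trees.* Call a node *full* if, for some $x_1,u\in\{0,1\}$, it contains all $h$ points $[x_1,0,u,\frac12e_i]$. Every branching has a child that loses at most one of these points. The subtree of a full node therefore contains at least $h$ branched nodes.

It suffices to find a branched node with two full children. The tree then has at least $2h+1$ branched nodes, and so at least $4h+3$ nodes. There are three cases.

- If $\mathrm{CG}_1,\mathrm{CG}_2\in S$, the root optimum is $P_3$. The root is branched on $u$, and both children are full.
- If $\mathrm{CG}_1\notin S$ and $S\ne\emptyset$, the root optimum is $P_1$. The root is branched on $x_1$, and both children are full.
- If $S=\emptyset$, the root is branched on some $x_l$ with $l\le2r$. If $l=1$, both children are full. Otherwise the child $x_l=0$ contains all chain points and has optimum $P_1$. It is branched on $x_1$, and both its children are full. ∎

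### A.3 Proof of Lemma A.1

Set $\eta=\epsilon/3$.

- For gap closed, take the template of Lemma A.2. Say that $S$ *serves* $j$ if $J_j\subseteq S$.
- For tree size, take the template of Proposition 3.5 with $h=\lfloor B/4\rfloor$, so that $4h+3\ge B$. Say that $S$ *serves* $j$ if $\mathrm{CG}_j\in S$ and $\mathrm{CG}_{3-j}\notin S$.

In both settings, $J_j$ serves $j$, a set of at most $k$ cuts serves at most $q'$ labels, and
$$\big|s(I^j,S)-\theta\,\mathbf 1[S\text{ serves }j]\big|\le\eta.\tag{4}$$
From now on, $x\in\mathbb R^{n_0}$ denotes the vector of all variables of the template.

*Step 1: the tags.* Let $\kappa=\log_2K$, $W_0=\lfloor W/(2\kappa)\rfloor$ and $L_0=L-3$. We have $\kappa^2\le2K$ and $W/L\ge C_1K$. For $C_1$ large enough, it follows that $L_0>C_0$ and $W_0/L_0\ge\sqrt{W/L}>C_0$.

Theorem 2.3 then gives an architecture $\mathcal N$, with at most $W_0$ parameters and $L_0$ layers, that shatters points $\xi_1,\dots,\xi_d\in\mathbb R^{n_1}$, with $d$ as in the lemma. Discarding unconnected inputs gives $n_1\le W$. Translations and sign changes of the input can be absorbed into the parameters. We may therefore assume that all entries of the $\xi_i$ are negative.

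*Step 2: the instances.* As in [KL25], we place the shattered vector in a part of the ILP that does not affect its solution. We also add a random *mask* that conceals the label. Let
$$\Gamma=\max_j\|c^j-c^1\|_1,\qquad N=\lceil H(2\Gamma+2)/\eta\rceil .$$
For a mask $(\lambda,a)\in[N]\times[N]^{n_0}$, let $I(i,j,\lambda,a)$ be the ILP
$$\begin{aligned}\max\quad&(c^j-2\lambda a)^{\mathsf T}x+\lambda w+\xi_i^{\mathsf T}v\\ \text{subject to}\quad&Ax\le b,\qquad w+\mathbf 1^{\mathsf T}v-2a^{\mathsf T}x\le1,\\&(x,w,v)\in\mathbb Z_{\ge0}^{n_0}\times\mathbb Z_{\ge0}\times\mathbb Z_{\ge0}^{n_1}.\end{aligned}$$
Let $\mathcal D_{ij}$ be its law under a uniformly random mask. Its dimensions are as claimed.

For fixed $x\ge0$, the unique best choice of the other variables is $v=0$ and $w=1+2a^{\mathsf T}x$. The objective then equals $(c^j)^{\mathsf T}x+\lambda$. Moreover, $w$ is a positive integer whenever $x$ is half-integral. This has three consequences.

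- The LP optimum is unique and nondegenerate, and its basis is that of the template together with $w$. The basis matrix is block triangular, so the rows of its inverse that belong to the template are only padded with a zero. The variable $w$ is integral and gives no cut. Hence the pool is that of the template, padded with zeros, for all $i,j,\lambda,a$.
- The values $z(\cdot,S)$ and $z^*$ are those of $I^j$ increased by $\lambda$. The gap closed is unchanged.
- In the tree size setting, $w$ and $v$ are integral at the optimum of every node, by induction on the depth. They are never branched on. Every run of the solver is therefore a run on $I^j$ for some choice of fractional variables and node order, and Proposition 3.5 covers all such choices.

Thus (4) holds with $I(i,j,\lambda,a)$ in place of $I^j$.

*Step 3: the networks.* The $Kr$ cuts are linearly independent. Hence some linear function $\zeta(\alpha,\beta)$, depending on at most $Kr$ coordinates, equals $j$ on every cut of $J_j$, for all $j$.

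Fix $\sigma\in[K]^d$, and write $\sigma_i=1+\sum_{l=1}^{\kappa}2^{l-1}\sigma_{il}$ with $\sigma_{il}\in\{0,1\}$. Take $\kappa$ copies of $\mathcal N$ that read the objective coefficients of $v$. By shattering, after shifting and scaling its output, copy $l$ computes a function $F_l$ with $F_l(\xi_i)\ge1$ if $\sigma_{il}=1$ and $F_l(\xi_i)\le0$ otherwise. Define
$$g_\sigma=-\Big|\,1+\sum_{l=1}^{\kappa}2^{l-1}\Big(1-\big(1-(F_l)_+\big)_+\Big)-\zeta\,\Big|,$$
where $y_+=\max\{y,0\}$.

Since $|y|=y_++(-y)_+$, all the $g_\sigma$ are computed by one ReLU architecture. It has at most $L_0+3=L$ layers and at most $\kappa W_0+O(Kr)\le W$ parameters.

On an instance with tag $i$, the value of $g_\sigma$ on a cut of $J_{j'}$ is $-|\sigma_i-j'|$. Hence $\pi_{g_\sigma}$ selects exactly $J_{\sigma_i}$, and (i) follows from (4).

*Step 4: the mask conceals the label.* Fix a tag $i$ and an affine function $\ell$ of the instance data. Let $\phi\in\mathbb R^{n_0}$ be its vector of coefficients on the objective entries of $x$. Then
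$$\ell(I(i,j,\lambda,a))=\ell(I(i,1,\lambda,a))+\phi^{\mathsf T}(c^j-c^1).$$
If $\phi=0$, the sign of $\ell$ does not depend on $j$. Otherwise, multiply $\ell$ by a nonzero scalar so that $\phi_l=\|\phi\|_\infty=1$ for some $l$. The sign can then depend on $j$ only if
$$|\ell(I(i,1,\lambda,a))|\le\Gamma.\tag{5}$$

Fix $\lambda$ and all entries of $a$ except $a_l$. Then $\ell(I(i,1,\lambda,a))$ is affine in $a_l$, with slope $\psi-2\lambda$ for a constant $\psi$ that depends only on $\ell$. At most one integer $\lambda$ satisfies $|\psi-2\lambda|<1$. For any other $\lambda$, at most $2\Gamma+1$ integers $a_l$ satisfy (5). So (5) has probability at most $(2\Gamma+2)/N\le\eta/H$.

Now let $\pi$ be an $H$-linear rule with budget $k$. All our instances have the same pool, so the same $H$ affine functions determine $\pi$ on all of them. By a union bound, with probability at least $1-\eta$ over the mask,
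$$\pi(I(i,j,\lambda,a))=\pi(I(i,1,\lambda,a))\quad\text{for all }j .$$
Define
$$\mu_{ij}=\Pr_{\lambda,a}\big[\pi(I(i,1,\lambda,a))\text{ serves }j\big].$$
Each selected set serves at most $q'$ labels, so $\sum_j\mu_{ij}\le q'$. The set $\pi(I(i,j,\lambda,a))$ serves $j$ with probability at most $\mu_{ij}+\eta$. Together with (4), this proves (ii). ∎

### A.4 The upper bounds

*Proof of Theorem 3.2.* Let $P$ and $P_t$ denote expectation under $\mathcal D$ and under the empirical distribution.

We use the relative deviation inequalities of Vapnik and Chervonenkis [BBL05, Theorem 5.1]. Suppose a class of sets has at most $M$ traces on any $2t$ points, and let $\Delta=\ln(8M/\delta)/t$. Then, with probability at least $1-\delta$, every set $E$ in the class satisfies
$$P(E)-P_t(E)\le2\sqrt{P(E)\Delta}\qquad\text{and}\qquad P_t(E)-P(E)\le2\sqrt{P_t(E)\Delta}.$$

Apply this to the sets $\{I:f_g(I)-f_{g'}(I)>y\}$, for $g,g'\in\mathcal G$ and $y\in[0,1]$. We may take $M=(2t+1)\Pi(2t)^2$. Use the inequality $2\sqrt{x\Delta}\le x/4+4\Delta$ and integrate over $y$. Every function $F=(f_g-f_{g'})_+$ then satisfies
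$$\tfrac34P_tF-4\Delta\ \le\ PF\ \le\ \tfrac43P_tF+\tfrac{16}3\Delta.\tag{6}$$

Fix $g\in\mathcal G$. Write $f=f_g$, $f_1=f_{g_1}$, $f_2=f_{g_2}$ and $e=P_t(f-f_1)_+$. The choice of $g_1$ gives $P_tf_1\ge P_tf$, and hence $P_t(f_1-f)_+\ge e$. The choice of $g_2$ gives $P_t(f_2-f_1)_+\ge e$. By (6),
$$\begin{aligned}Pf-P\max\{f_1,f_2\}&=P(f-f_1)_+-P(f_1-f)_+-P(f_2-f_1)_+\\&\le\Big(\tfrac43-\tfrac34-\tfrac34\Big)e+\Big(\tfrac{16}3+8\Big)\Delta\ \le\ 14\Delta .\end{aligned}$$
By monotonicity, the returned rule scores at least $\max\{f_1,f_2\}$ on every instance. Taking the supremum over $g$ completes the proof. ∎

*Proof of Corollary 3.3.* We count layer by layer, as in [BHLM19, CKFB24]. By Warren's bound in the form given in [GJ95], $M$ polynomials of degree at most $L$ in $W$ variables have at most $(8eLM)^W$ sign vectors in $\{-,0,+\}^M$.

On $t$ instances, the network is evaluated on at most $tm$ inputs. Once the activation patterns of the earlier layers are fixed, the inputs to the units of the next layer are at most $tmW$ polynomials of degree at most $L$ in the parameters. At the output layer, the signs of at most $tm^2$ differences of such polynomials determine the selections. Hence
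$$\Pi(t)\le(8eLWm^2t)^{WL}.$$

By Theorem 3.2, the regret of the greedy pair is $O\big((WL\ln(Wmt)+\ln(1/\delta))/t\big)$. The first claim follows from $\ln t\le xt+\ln(1/x)$, with $x$ a small constant multiple of $\epsilon/(WL)$.

For the second claim, the pseudo-dimension $d$ of $\{f_g\}$ satisfies $2^d\le\Pi(d)$, so $d=O(WL\log(Wm))$. For $[0,1]$-valued classes, $O((d+\log(1/\delta))/\epsilon^2)$ samples give uniform convergence to within $\epsilon/2$ with probability at least $1-\delta$ [LLS01]. The rule $\pi_{g_1}$ then has regret at most $\epsilon$. ∎

The case $q=2$ of the next lemma is a variant of the reverse prophet inequality of [BGI+23, Lemma 5].

**Lemma A.3.** Let $q\ge2$, and let $X,X_1,\dots,X_q$ be independent and identically distributed in $[0,1]$. Then $\mathbb E\max_lX_l\ge\log_q\mathbb E\,q^X$.

*Proof.* Let $Y$ have density $q^x/\mathbb E q^X$ with respect to the law of $X$. Nonnegativity of relative entropy gives $\mathbb EY\ge\log_q\mathbb Eq^X$.

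Fix $y$, and let $p=\Pr[X>y]$. Since $1\le q^X\le q$,
$$\Pr[Y\le y]\ge\frac{1-p}{1-p+qp}\ge(1-p)^q=\Pr\big[\max_lX_l\le y\big].$$
The second inequality holds because $(1-p)^{q-1}(1+(q-1)p)\le e^{-(q-1)p}e^{(q-1)p}=1$. Hence $\mathbb E\max_lX_l\ge\mathbb EY$. ∎

*Proof of Proposition 3.4(a).* We use exponential weights and the standard online-to-batch conversion. For $i\in[t]$, let $\rho_i$ be the distribution on $\mathcal G$ with
$$\rho_i(g)\propto q^{\sum_{l<i}f_g(I_l)}.$$
The learner picks $i\in[t]$ uniformly, draws $g_1,\dots,g_q$ independently from $\rho_i$, and returns the union of the rules $\pi_{g_1},\dots,\pi_{g_q}$. Its budget is $qr\le k$.

The distribution $\rho_i$ is independent of $I_i$, so $I_i$ can serve as a fresh test instance. By monotonicity and Lemma A.3, the learner's expected score is at least
$$\frac1t\,\mathbb E\sum_{i=1}^t\log_q\mathbb E_{g\sim\rho_i}q^{f_g(I_i)}=\frac1t\,\mathbb E\log_q\Big(\frac1{|\mathcal G|}\sum_{g\in\mathcal G}q^{\sum_{i=1}^tf_g(I_i)}\Big)\ge\max_{g\in\mathcal G}Pf_g-\frac{\log_q|\mathcal G|}{t}.$$
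The equality holds because the sum telescopes. The inequality keeps only the term of a best $g$. ∎
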